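# Functional Stable Models Modulo Uninterpreted Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantifier-free formulas with equality and uninterpreted functions are the most basic decidable case of satisfiability modulo theories. We ask whether they remain decidable in Answer Set Programming Modulo Theories (ASPMT). We consider one-sorted variable-free programs in which object constants and predicates may be intensional, functions of positive arity are not, and rule heads assign non-intensional values. One recursive rule and one constraint already make the existence of a stable model undecidable. The boundary is given by the *span* of an equality, the largest distance between two intensional occurrences in its syntax tree. The problem is decidable when positive body atoms have span at most two, although stable models may have to be infinite. It is undecidable for every class of equalities that is closed under simplification and has a member of larger span. When all functions are unary, it is enough to restrict the equalities that repeat an intensional constant, and the problem is then NEXP-complete.

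## 1 Introduction

Bartholomew and Lee [2013] introduced ASPMT as a language that relates to SMT as answer set programming relates to SAT. Their theorem on completion turns tight programs in Clark normal form into SMT instances. Unlike its predecessor, the theorem does not require formulas to be "plain," so an intensional constant may occur as an argument of another function. Computing with programs that are not tight was left for future work in [Bartholomew and Lee, 2019].

There are two reasons to expect variable-free programs with uninterpreted functions to be decidable. In SMT, such functions can be eliminated, and decision procedures for disjoint stably infinite theories can be combined [Nelson and Oppen, 1979]. In propositional answer set programming, recursion does not affect decidability.

This paper shows that the expectation fails, and determines where. An intensional object constant on a positive loop behaves as a universally quantified variable. What a program can say with such variables depends on how far apart they occur in an atom. For the programs defined in Section 2, distance two is decidable, for any number of functions of any arity. Every way of reaching distance three in an equality gives undecidability, provided that simpler equalities are allowed as well. We know of no earlier study of this question.

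Section 2 reviews the semantics and states the dichotomy. Section 3 relates programs to universal sentences and proves the undecidable half. Section 4 proves the decidable half. Section 5 treats unary functions. Section 6 shows that Nelson–Oppen combination has no counterpart for stable models, and compares the results with earlier work.

## 2 Functional Stable Model Semantics

### 2.1 Review of the Bartholomew-Lee Semantics

For a list $\mathbf c$ of intensional constants, $\mathrm{SM}[F;\mathbf c]$ is
$$F\land\neg\exists\widehat{\mathbf c}\,(\widehat{\mathbf c}<\mathbf c\land F^*).$$
Here $\widehat{\mathbf c}<\mathbf c$ says that $\widehat{\mathbf c}\ne\mathbf c$ and that each predicate in $\widehat{\mathbf c}$ is contained in its counterpart. For an atom $G$, the formula $G^*$ is $G'\land G$, where $G'$ has $\widehat{\mathbf c}$ in place of $\mathbf c$. The star commutes with $\land$, $\lor$ and quantifiers, and $(G\to H)^*$ is $(G^*\to H^*)\land(G\to H)$. Negation $\neg G$ abbreviates $G\to\bot$. By induction $G^*$ implies $G$, so $(\neg G)^*$ is equivalent to $\neg G$.

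The models of $\mathrm{SM}[F;\mathbf c]$ are the *stable models* of $F$. For variable-free $F$, the *reduct* relative to $I$ replaces each maximal subformula that is false in $I$ with $\bot$. By [Bartholomew and Lee, 2013, Theorem 1], a model $I$ of $F$ is stable iff no $J<^{\mathbf c}I$ satisfies the reduct. Here $J<^{\mathbf c}I$ means that $J$ differs from $I$, does so only on $\mathbf c$, and enlarges no predicate.

Throughout, there is one sort and equality is the only interpreted symbol. As in the theorem on completion, we count only stable models with at least two elements.

### 2.2 Variable-Free Programs

Object constants and predicate constants may be intensional. Function constants of positive arity are not. A term is *rigid* if it contains no variables and no intensional constants.

A *program* is a finite set of variable-free rules $H\leftarrow B$ such that

- $H$ is $\bot$, $p(\mathbf t)$ or $c=t$, where $p$ and $c$ are intensional and $\mathbf t$ and $t$ are rigid;
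- $B$ is built by $\land$ and $\lor$ from atoms and formulas of the form $\neg G$.

The body atoms that are not in the scope of a negation are the *positive atoms* of the program. Our restrictions concern only these atoms.

A default $\{c=t\}\leftarrow B$ can be written as $c=t\leftarrow\neg\neg(c=t)\land B$. A rule $c=y\leftarrow y=t\land B$ with a value variable $y$ and any variable-free term $t$ is also covered. Only its instance for $y=t^I$ contributes to the reduct, so we may replace $y$ with a new non-intensional constant $b$ and add $\bot\leftarrow\neg(b=t)$.

**Example 1.** Let $c$ be the only intensional constant of the program
$$\begin{array}{rcl}
c=a&\leftarrow&\mathit{West}(\mathit{East}(c))=c\ \land\ \mathit{Inner}(\mathit{East}(c)),\\
\bot&\leftarrow&\mathit{Inner}(a).
\end{array}$$
In a stable model the first body is true, since otherwise every value of $c$ satisfies the reduct. Hence $c=a$. Any other value of $c$ must violate the first rule, and so must satisfy its body. The body therefore holds for *every* element in place of $c$. It follows that *East* is injective and misses $a$.

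The natural numbers give a stable model, with $a=0$, successor and predecessor, and *Inner* true of the positive numbers. No stable model is finite.

### 2.3 The Span of an Atom

Form the tree of an equality $s=t$ by identifying the roots of the syntax trees of $s$ and $t$. Its *span* is the largest number of edges between two occurrences of intensional object constants, or $0$ if there are fewer than two occurrences. For a predicate atom, distances are measured only within each argument. In the following table, $c$ and $d$ are intensional and $a$ is not.

| Span | Examples |
|---|---|
| 0 | $c=d$, $\ f(g(h(c)))=a$, $\ p(g(c),d)$ |
| 2 | $f(c,d)=f(d,c)$, $\ f(g(c))=c$, $\ g(f(c,d))=c$ |
| 3 | $f(g(c))=h(c)$, $\ f(g(h(c)))=c$, $\ f(g(c),d)=a$ |

We assume an infinite supply of constants of every kind. A class of variable-free equalities is *closed under simplification* if it is preserved by the following operations on a single occurrence of a subterm:

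- replacing it with any object constant, intensional or not;
- replacing $f(t_1,\dots,t_k)$ with $g(t_{i_1},\dots,t_{i_j})$, where $j\ge1$, $i_1<\dots<i_j$, and $g$ is any function constant of arity $j$.

**Theorem 1.**

*(a) The existence of a stable model is decidable for programs whose positive atoms have span at most two.*

*(b) Let $\mathcal C$ be a class of equalities that is closed under simplification and has a member of span at least three. The existence of a stable model is undecidable for programs whose positive atoms belong to $\mathcal C$.*

**Example 1 continued.** The positive atoms have spans $2$, $0$ and $0$, so part (a) applies. In particular, part (a) cannot be proved by a finite model property.

## 3 Programs in terms of Universal Sentences

### 3.1 Turning Sentences into Programs

The first lemma is a functional version of the saturation technique of Eiter and Gottlob [1995]. The reduct discards false atoms, so we need the following notion. A *witness* for a formula $\varphi(\mathbf x)$ is a tuple that satisfies all atoms occurring in $\varphi$.

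Let $\theta$ be variable-free, and let $\varphi_1(\mathbf x_1),\dots,\varphi_m(\mathbf x_m)$ be built from equalities by $\land$ and $\lor$. Assume that each $\mathbf x_j$ is nonempty and that all constants are non-intensional. Take new tuples $\mathbf c_j$ of intensional constants and $\mathbf a_j$ of non-intensional constants, of the same length as $\mathbf x_j$. Let $F$ consist of $\bot\leftarrow\neg\theta$ and all rules
$$c_{ji}=a_{ji}\leftarrow\varphi_j(\mathbf c_j).$$

**Lemma 1.** *Every stable model of $F$ satisfies $\theta\land\bigwedge_j\forall\mathbf x_j\varphi_j$. Every model of this sentence that has at least two elements and a witness for each $\varphi_j$ expands to a stable model of $F$.*

*Proof.* Let $I$ be stable, and obtain $J$ by changing $\mathbf c_j$ to some other tuple $\boldsymbol\xi$. Then $J$ violates the reduct of a rule, and this rule must mention $\mathbf c_j$. So $J$ satisfies the reduct of $\varphi_j(\mathbf c_j)$. Hence $\varphi_j$ holds both at $\mathbf c_j^I$ and at $\boldsymbol\xi$. Such a $\boldsymbol\xi$ exists and is arbitrary, so $\varphi_j$ holds everywhere. The constraint gives $\theta$.

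Conversely, interpret both $\mathbf c_j$ and $\mathbf a_j$ by a witness. The rules for $\mathbf c_j$ are then their own reducts, and every $J$ satisfies their bodies. A $J$ that satisfies the reduct therefore satisfies all these heads, and equals $I$. ∎

Now let $\forall\mathbf x\,\varphi$ be a sentence without equality and object constants, whose predicates have positive arity and whose functions are unary. Assume that $\varphi$ is quantifier-free and in negation normal form.

For each predicate $P$ take function constants $P^+$ and $P^-$ of the same arity. Obtain $\varphi^+$ by replacing the literals $P(\mathbf t)$ and $\neg P(\mathbf t)$ with $P^+(\mathbf t)=1$ and $P^-(\mathbf t)=1$. Take a unary function constant $D$, and write $\mathit{Out}(\mathbf x)$ for $\bigvee_iD(x_i)=0$. Apply the construction above to $\theta=(0\ne1\land D(o)=1)$ and the formulas
$$\begin{array}{ll}
\mathit{Out}(\mathbf x)\lor\varphi^+(\mathbf x), &\\
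\mathit{Out}(\mathbf y)\lor P^+(\mathbf y)=0\lor P^-(\mathbf y)=0 &\text{for each predicate }P,\\
D(x)=0\lor D(g(x))=1 &\text{for each function }g\text{ of }\varphi.
\end{array}\tag{1}$$

**Lemma 2.** *The resulting program has a stable model iff $\forall\mathbf x\,\varphi$ is satisfiable.*

*Proof.* By Lemma 1, a stable model satisfies $\theta$ and the universal closures of (1). The elements with $D=1$ form a nonempty set closed under the functions of $\varphi$. On this set, interpret $P$ by $P^+=1$. There $P^-=1$ implies $P^+=0$, so $\varphi^+$ implies $\varphi$.

Conversely, take a model $M$ of $\forall\mathbf x\,\varphi$, choose $o\in M$, and add two new elements $0$ and $1$. Let $D$ be $1$ on $M$ and $0$ elsewhere. On tuples from $M$, let $P^+$ and $P^-$ be the characteristic functions of $P$ and its complement. Put
$$P^\pm(1,\dots,1)=1,\qquad P^\pm(0,\dots,0)=0,\qquad g(1)=1,\qquad g(0)=o,$$
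and choose the remaining values arbitrarily. All formulas (1) hold everywhere. A tuple of ones is a witness for the first, and tuples of zeros are witnesses for the others. Lemma 1 applies. ∎

### 3.2 Proof of Theorem 1(b)

Take a member of $\mathcal C$ with two intensional occurrences at distance at least three. Delete all arguments that contain neither occurrence, replace a side that contains neither with a constant, and cut the remaining branches short. Up to the order of sides and of arguments, we reach one of
$$f(g(c))=h(d),\qquad f(g(h(c)))=d,\qquad w(f(g(c),d))=a,$$
where $w$ is a possibly empty string of unary function constants. The first two arise from occurrences on opposite sides, and the third from occurrences on the same side. By closure, all symbols can be renamed freely and the branches can be shortened further.

*The first two forms.* There is a finitely presented group $\Gamma$ with an undecidable word problem [Boone, 1959]. Add to its generators the identity $\iota$, the initial segments of the relators, and all inverses. Then $\Gamma$ is presented by the relations $\alpha\beta\gamma=\iota$ that hold among these finitely many generators.

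Regard the generators as unary function constants. Let $\varphi(x)$ be the conjunction of $\iota(x)=x$ and, for each of these relations,
$$\alpha(\beta(x))=\gamma^{-1}(x)\qquad\text{or}\qquad\alpha(\beta(\gamma(x)))=x,$$
according to the form available. In both cases the relations $\alpha\alpha^{-1}\iota=\iota$ make $\alpha$ and $\alpha^{-1}$ inverse bijections. So the models of $\forall x\,\varphi$ are the actions of $\Gamma$, and in them every element is a witness.

For a word $u$, take $\theta$ to be $u(o)\ne o$. By Lemma 1, the program has a stable model iff $u$ moves a point in some action, that is, iff $u\ne\iota$ in $\Gamma$. This program consists of one fixed rule and one constraint.

*The third form.* It is undecidable whether a finite set of tiles can tile $\mathbb N^2$ [Berger, 1966]. Given the tiles, consider the universal closure of the conjunction of
$$\begin{array}{ll}
\bigvee_kT_k(x,y),&\\
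\neg T_k(x,y)\lor T'_k(y,x)&\text{for each tile }k,\\
\neg T_k(x,y)\lor\neg T_l(g(x),y)&\text{if }l\text{ may not lie to the right of }k,\\
\neg T'_k(x,y)\lor\neg T'_l(g(x),y)&\text{if }l\text{ may not lie above }k.
\end{array}$$
A tiling gives a model on $\mathbb N$. Conversely, for an element $m$ of a model, placing at $(i,j)$ any tile $k$ with $T_k(g^i(m),g^j(m))$ gives a tiling.

Apply Lemma 2, but write $w(P^\pm(s,t))$ for $P^\pm(s,t)$ and $w(D(s,o))$ for $D(s)$, with new symbols in $w$. The proof of the lemma is unchanged, since in its second half these symbols can be interpreted as the identity. All positive atoms now belong to $\mathcal C$. ∎

### 3.3 Turning Programs into Sentences

An *instance* $(A,\varphi)$ consists of a finite set $A$ of object constants, called *names*, and a formula $\varphi$ built from equality literals by $\land$, $\lor$, $\top$ and $\bot$. All object constants of $\varphi$ are names. A *model* of the instance satisfies the universal closure of $\varphi$ and interprets the names by distinct elements. We identify each name with its value.

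A *trace* of a term or equality is obtained by replacing each intensional object constant with its own variable, and then each maximal variable-free subterm with a name.

**Lemma 3.** *A nondeterministic polynomial-time procedure turns a program $F$ into instances, so that $F$ has a stable model iff one of them has a model. Each literal of these instances is*

- *an equality $f(\mathbf a)=b$, where $\mathbf a$ and $b$ are names;*
- *a trace of a positive equality of $F$; or*
- *$t=a$ or $t\ne a$, where $a$ is a name and $t$ is a variable or a trace of an argument of a positive predicate atom.*

*Proof.* For a rule $H\leftarrow B$, the formula $B^*$ implies $B$, and hence implies $H$ in the presence of $F$. So $\mathrm{SM}[F;\mathbf c]$ is equivalent to
$$F\land\forall\widehat{\mathbf c}\,\Big(\neg(\widehat{\mathbf c}<\mathbf c)\lor\bigvee_{H\leftarrow B}(B^*\land\neg H')\Big).\tag{2}$$
Here $B^*$ may be taken to be $B$ with each positive atom $G$ replaced by $G'\land G$. Conjoin $0\ne1$ for two new constants.

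In a stable model, an intensional predicate $p$ holds only of the tuples $\mathbf t_j$ that occur in its heads. Otherwise, removing the other tuples would preserve all true heads, and so would satisfy the reduct. We may therefore substitute
$$\bigvee_j(b_j=0\land\mathbf x=\mathbf t_j)\quad\text{for }p(\mathbf x),\qquad
\bigvee_j(z_j=0\land\mathbf x=\mathbf t_j)\quad\text{for }\widehat p(\mathbf x),$$
with new object constants $b_j$ and universally quantified variables $z_j$. It suffices to compare $\widehat p$ with $p$ at the tuples $\mathbf t_j$. Now (2) is a universal first-order sentence. In its negation normal form, every negative literal that has variables is an inequality with a variable-free side.

Guess which variable-free subterms are equal, and introduce one name for each class. For each variable-free subterm $f(\mathbf t)$ of positive arity, conjoin the corresponding equality $f(\mathbf a)=b$. In the rest of the sentence, replace maximal variable-free terms with their names, and evaluate equalities between names.

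Finally, guess and substitute truth values for the variable-free predicate atoms. Replace each remaining atom $P(\mathbf t)$ with
$$\bigwedge_{P(\mathbf a)\text{ guessed false}}\ \bigvee_it_i\ne a_i.$$

These atoms occur only positively, so a model of the sentence satisfies the instance obtained from the correct guess. Conversely, in a model of an instance, interpret each old object constant by its name, and let $P$ be false only where it was guessed false. This gives a model of the sentence. ∎

## 4 Deciding Programs of Span Two

Unsatisfiability of an instance is recursively enumerable. We show that satisfiability is too. The idea is to keep only a sparse part of a model, together with one layer of function values, and later fold that layer back.

### 4.1 A Covering Lemma

The next lemma is a form of the sunflower argument of Erdős and Rado [1960].

**Lemma 4.** *Let $U$ be a set of $q\ge1$ functions on a set $Z$, and let $b$ be a positive integer or $\omega$. Then $Z$ has a finite partition in which every piece $Y$ has the following property: for each set $X$ with fewer than $b$ elements, some $z\in Y$ satisfies $u(z)\notin X$ for all $u\in U$ that are not constant on $Y$. For finite $b$, at most $(qb)^q$ pieces are needed.*

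*Proof.* Assume that $Z$ is nonempty, and use induction on the number of functions that are not constant on $Z$. If $Z$ has the property, as it does when this number is zero, we are done. Otherwise there is an $X$ such that every $z\in Z$ has $u(z)\in X$ for some nonconstant $u$. Assign to each $z$ one such pair $(u,u(z))$. This splits $Z$ into at most $q|X|$ parts, and on each of them one more function is constant. ∎

### 4.2 Frames

Fix an instance $(A,\varphi)$ produced by Lemma 3 from a program as in Theorem 1(a).

A term is *flat* if it is a variable, a name, or a function constant applied to variables and names. A *section* is an operation $x\mapsto f(a_1,\dots,x,\dots,a_k)$, where $f$ occurs in $\varphi$ and the other arguments are names. There are finitely many sections. A word over sections denotes their composition, with the rightmost applied first, and $\varepsilon$ is the empty word.

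Two leaves on the same side of an equality are at distance two only if they have the same parent. For leaves on opposite sides, the distance is the sum of their depths. So, up to the order of sides, every literal of $\varphi$ has one of the forms
$$\text{(i)}\ \ s=s',\qquad\text{(ii)}\ \ w(s)=a\ \text{ or }\ w(s)\ne a,\qquad\text{(iii)}\ \ g(s)=y.$$
Here $s$ and $s'$ are flat, $w$ is a word, $a$ is a name, $g$ is a section and $y$ is a variable. Fix one such reading of each literal. Let $W$ be the set of all words up to a length that bounds those in (ii).

A *frame* consists of

- sets $A\subseteq K\subseteq N\subseteq E$, with $K$ finite and $E$ countable;
- infinite sets $L_1,\dots,L_r\subseteq N$, for some $r\ge0$;
- a map $N^k\to E$ for each function constant of $\varphi$ of arity $k\ge1$, such that every element of $E\setminus N$ is a value of one of these maps;
- a *profile* $\pi(e)\subseteq W\times A$ for each $e\in E$, and a *color* in $\{1,\dots,r\}$ for each $e\in E\setminus K$;
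- a relation ${\to_g}\subseteq E\times N$ for each section $g$.

Flat terms and sections thus have values in $E$ when their arguments are in $N$. The intended meanings of $(w,a)\in\pi(e)$ and $e\to_gy$ are $w(e)=a$ and $g(e)=y$. We require four conditions.

**(F1)** $(\varepsilon,a)\in\pi(e)$ iff $e=a$. For $y\in N$ and $wg\in W$, we have $(wg,a)\in\pi(y)$ iff $(w,a)\in\pi(g(y))$. For $y\in N$, $y\to_gy'$ implies $g(y)=y'$.

**(F2)** $\varphi$ holds under every assignment in $N$, when (i) is evaluated in $E$, the equality in (ii) is read as $(w,a)\in\pi(s)$, and (iii) is read as $s\to_gy$.

**(F3)** Let $e$ have color $j$, and let $z\in L_j$. Then $\pi(z)=\pi(e)$. Moreover, whenever $e\to_gy$ and $y\ne e$:

- (a) if $e\to_{g'}y'$ and $g'(z)=g(z)$, then $y'=y$;
- (b) if $g(z)\ne y$, then $g(z)\notin N$ and $\pi(g(z))=\pi(y)$;
- (c) if $g(z)\to_hy'$, then either $h(y)=y'$, or $y'=z$ and $h(y)=e$.

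**(F4)** For each $j$ and each $e\in E\setminus K$, at most one $z\in L_j$ is mapped to $e$ by some section.

Condition (F3) allows any member of $L_j$ to stand in for an element of color $j$. Condition (F4) ensures that a suitable member is always left.

**Lemma 5.** *If the instance has a model, it has a frame.*

*Proof.* In a model $M$, put $\pi(m)=\{(w,a)\in W\times A: w(m)=a\}$. Let $U$ be the set of words of length at most two. Divide $M$ into finitely many classes according to

- the profile of $m$,
- the profile of $g(m)$ for each section $g$, and
- the set of pairs $u,v\in U$ with $u(m)=v(m)$.

Partition each class by Lemma 4 with $b=\omega$. Let $K$ consist of $A$ and, for every piece, the values of the members of $U$ that are constant on it. Let $Z_1,\dots,Z_r$ be the pieces on which $\varepsilon$ is not constant. They cover $M\setminus K$.

For $z\in Z_j$, define the *petal* of $z$ as
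$$\{u(z): u\in U\text{ is not constant on }Z_j\}.$$
It contains $z$. By Lemma 4, each $Z_j$ has an element whose petal avoids any given finite set. Choosing elements from $Z_1,\dots,Z_r$ in rotation, we obtain infinite sets $L_j\subseteq Z_j$ such that the petals of all chosen elements are disjoint from each other and from $K$.

Put $N=K\cup L_1\cup\dots\cup L_r$. The petal of a chosen $z$ meets $N$ only in $z$. Let $E$ consist of $N$ and the values of the functions on $N$. Color each element of $E\setminus K$ by the index of its piece, and let $e\to_gy$ mean $g(e)=y$.

Conditions (F1) and (F2) are inherited from $M$. Condition (F4) holds because a value $g(z)\notin K$ lies in the petal of $z$.

For (F3), note that $e$ and $z$ lie in the same piece $Z_j$, and hence in the same class. This gives (a) and both claims about profiles.

For the rest of (b), suppose $g(z)\ne y=g(e)$. Then $g$ is not constant on $Z_j$, so $g(z)$ lies in the petal of $z$. Also $g(z)\ne z$, because $g(e)\ne e$. Hence $g(z)\notin N$.

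For (c), suppose $hg(z)=y'\in N$. If $hg$ is constant on $Z_j$, then $h(y)=hg(e)=y'$. Otherwise $y'$ lies in the petal of $z$, so $y'=z$. Then $hg(z)=z$, and therefore $h(y)=hg(e)=e$. ∎

**Lemma 6.** *If the instance has a frame, it has a model.*

*Proof.* We construct a map $\rho:E\to N$ that is the identity on $N$ and satisfies, for every $e\in E$,
$$\pi(\rho(e))=\pi(e),\qquad\text{and}\qquad e\to_gy\ \text{ implies }\ \rho(g(\rho(e)))=y.\tag{3}$$
For $e\in N$ this follows from (F1).

Enumerate $E\setminus N$. Suppose that $\rho$ is defined on $N$ and on a finite set $X\subseteq E\setminus N$, and that (3) holds there, with all the values involved defined. Let $e$ be the first element without a value, and let $j$ be its color. Since $L_j$ is infinite, (F4) gives a $z\in L_j$ that no section maps into $X\cup\{e\}$. Put
$$\rho(e)=z,\qquad\rho(g(z))=y\quad\text{whenever }e\to_gy\text{ and }g(z)\ne y.$$

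Condition (F3) applies to each such $y$, because $e\notin N$. By (F3b) and the choice of $z$, these elements $g(z)$ differ from $e$ and had no value before. By (F3a), the new values do not conflict. Profiles are preserved by (F3), and the second part of (3) holds for $e$ by construction.

It remains to check the second part for a newly treated element $g(z)$, with $\rho(g(z))=y$. Let $g(z)\to_hy'$. We need $\rho(h(y))=y'$. By (F3c), either $h(y)=y'\in N$, or $h(y)=e$ and $y'=z=\rho(e)$. The equation holds in both cases. This completes the construction of $\rho$.

Now define an interpretation with universe $N$ by
$$f^N(\mathbf y)=\rho(f(\mathbf y)).$$
A flat term whose value in the frame is $e$ gets the value $\rho(e)$. So true literals of form (i) remain true. By (3), so do those of form (iii).

For form (ii), we claim that $w^N(y)=a$ iff $(w,a)\in\pi(y)$, for all $y\in N$ and $w\in W$. For $w=\varepsilon$ this is (F1). The induction step is
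$$(wg)^N(y)=a\iff(w,a)\in\pi(\rho(g(y)))\iff(w,a)\in\pi(g(y))\iff(wg,a)\in\pi(y).$$
Since $\rho$ preserves profiles, literals of form (ii) keep their truth values. As $\varphi$ is monotone in its literals, (F2) shows that $N$ is a model. ∎

### 4.3 Proof of Theorem 1(a)

We first show that, for given $K$ and $r$, the existence of a frame is decidable.

Every element of $E$ can be written as $f(\mathbf y)$ with $\mathbf y$ in $N$, where $f$ is a function constant or a symbol for the identity. A frame is therefore described by a relational structure on $N$, with distinct constants for $K$ and a predicate for each statement
$$f(\mathbf y)=f'(\mathbf y'),\qquad(w,a)\in\pi(f(\mathbf y)),\qquad f(\mathbf y)\to_gy,\qquad f(\mathbf y)\text{ has color }j,\qquad y\in L_j.$$
We require the first family of predicates to define an equivalence relation that is equality on $N$ and is respected by the other predicates. Then $E$ is recovered as its quotient.

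These requirements, the requirement that each element outside $K$ has one color, and (F1)–(F4) are all universal sentences without function constants of positive arity. Indeed, membership in $K$ is a finite disjunction, and the conclusion $g(z)\notin N$ is $\forall y\,(g(z)\ne y)$. Let $\chi$ be their conjunction. We must decide whether $\chi$ has a countable model in which every $L_j$ is infinite.

This is done by the method of Ramsey [1930]. Let $n$ bound the arities and the number of variables in $\chi$. Given such a model, choose distinct elements $z_{ij}\in L_j\setminus K$ for $i\in\mathbb N$, and call $(z_{i1},\dots,z_{ir})$ the $i$th row. By Ramsey's theorem there are $n$ rows such that the quantifier-free type of any increasing tuple of these rows depends only on its length. Together with $K$, they form a model of $\chi$ with $|K|+nr$ elements.

Conversely, a finite model of this kind extends to infinitely many rows, by giving every increasing $n$-tuple of rows the same type. Any $n$ elements of the extension lie in a copy of the finite model, so $\chi$ still holds. Hence only finitely many structures need to be examined.

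By enumerating $|K|$ and $r$ and using Lemmas 5 and 6, we see that satisfiability of our instances is recursively enumerable. Unsatisfiability is recursively enumerable by the completeness theorem. So satisfiability is decidable, and Lemma 3 finishes the proof. ∎

## 5 Programs with Unary Functions

The span does not distinguish $f(g(c))=g(f(c))$ from $f(g(c))=g(f(d))$. For unary functions, only equalities of the first kind cause undecidability.

**Theorem 2.** *Consider programs in which all function constants of positive arity are unary, and every positive equality with the same intensional constant on both sides has span at most two. The existence of a stable model of such a program is NEXP-complete. It is NEXP-hard already when every positive atom has just one intensional occurrence.*

*Proof. Hardness.* We use the standard encoding for monadic logic [Lewis, 1980]. Tiling a $2^n\times2^n$ square with a prescribed corner tile is NEXP-hard [Börger *et al.*, 1997]. Give each element a tile and a $2n$-bit address by unary predicates. A sentence $\forall xy\,\varphi$ of polynomial size says that

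- the address of $g(x)$ is that of $x$ plus one, modulo $2^{2n}$;
- elements with address zero carry the corner tile; and
- elements with adjacent addresses carry matching tiles.

All addresses occur in every model, so the sentence is satisfiable iff a tiling exists. Apply Lemma 2.

*Membership.* Guess an instance $(A,\varphi)$ by Lemma 3. Apart from equalities $f(a)=b$, its literals are

- $w(x)=a$ and $w(x)\ne a$;
- *local* equalities $u(x)=v(x)$, with $|u|+|v|\le2$;
- *joining* equalities $u(x)=v(y)$, where $x$ and $y$ are different variables.

Let $n\ge1$ bound the number of variables. Let $W$ consist of $\varepsilon$, the function constants, and all contiguous subwords of the words in $\varphi$. Put $q=|W|$. Below, "exponential" means $2^{\mathrm{poly}}$ in the size of the instance.

*Step 1: joining equalities need few values.* Let $M$ be a countable model. Divide it into exponentially many classes according to the truth values of all local equalities and all $w(x)=a$ with $w\in W$ and $a\in A$. Partition each class by Lemma 4 with $U=W$ and $b=nq$. Let $K$ consist of $A$ and, for every piece, the values of the words in $W$ that are constant on it. Then $K$ has at most exponential size.

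We claim that $\varphi$ still holds everywhere if each joining equality is strengthened to say that its two sides are *the same element of $K$*.

Given $m_1,\dots,m_n$, choose $m'_1,\dots,m'_n$ successively, with $m'_i$ in the piece of $m_i$. Choose $m'_i$ so that the words that are not constant on its piece avoid, at $m'_i$,

- all values $w(m'_k)$ with $w\in W$ and $k<i$, and
- the values of the words that are constant on the piece of $m_k$, for each $k>i$.

This excludes fewer than $nq$ values, so the choice is possible.

Suppose $u(m'_i)=v(m'_k)$ with $i<k$. The choice of $m'_k$ shows that $v$ is constant on its piece. The choice of $m'_i$ then shows that $u$ is constant on its piece. Hence $u(m_i)=v(m_k)\in K$. All other literals have the same truth values at the two tuples. Since $\varphi$ holds at $\mathbf m'$, the strengthened formula holds at $\mathbf m$.

*Step 2: a certificate.* We now count local configurations, as Pratt-Hartmann [2005] does for two-variable logic with counting.

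In this proof, the *profile* of $m$ is $\{(w,k)\in W\times K:w(m)=k\}$, a partial function from $W$ to $K$. For each $m'$ of the form $f(m)$, the element $m$ has a *link* $(\pi,\mathcal F,\mathcal G,\pi')$. Here $\pi$ and $\pi'$ are the profiles of $m$ and $m'$, and
$$\mathcal F=\{f:f(m)=m'\},\qquad\mathcal G=\{g:g(m')=m\}.$$
The link is marked as a *loop* if $m'=m$. Its *reverse* is $(\pi',\mathcal G,\mathcal F,\pi)$.

A *star* is a profile $\pi$ together with links starting in $\pi$ whose sets $\mathcal F$ partition the function constants. At most one link is marked, and it has $\pi'=\pi$ and $\mathcal G=\mathcal F$. A star *asserts* $x=x$ and, for each link,

- $f(x)=f'(x)$ for $f,f'\in\mathcal F$;
- $g(f(x))=x$ for $f\in\mathcal F$ and $g\in\mathcal G$;
- $f(x)=x$ for $f\in\mathcal F$, if the link is a loop.

The star of an element of $M$ asserts exactly the local equalities true of it, up to the order of sides. There are at most exponentially many stars.

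A *certificate* consists of a set $K\supseteq A$ within the bound of Step 1 and a set of stars with multiplicities in $\{1,2,\dots,\omega\}$, subject to the following conditions.

1. For each $k\in K$, exactly one star has $(\varepsilon,k)$ in its profile, and its multiplicity is one.
2. For each link $(\pi,\mathcal F,\mathcal G,\pi')$, some star has profile $\pi'$. For $f\in\mathcal F$ and $wf\in W$, we have $(wf,k)\in\pi$ iff $(w,k)\in\pi'$.
3. For each link with $\mathcal F,\mathcal G\ne\emptyset$, the stars containing it unmarked have the same total multiplicity as those containing its reverse unmarked.
4. The strengthened formula holds for every $n$-tuple of stars, when local equalities are read as "asserted" and all other literals are read from the profiles.

The stars of $M$, with their numbers of occurrences, form a certificate.

*Step 3: a certificate gives a model.* Take as many elements of each star as its multiplicity. Identify $k\in K$ with the unique element given by condition 1. By condition 3, fix mutually inverse bijections between the elements carrying an unmarked link with $\mathcal G\ne\emptyset$ and those carrying its reverse unmarked. Use the identity when a link is its own reverse.

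For a link $(\pi,\mathcal F,\mathcal G,\pi')$ of an element $m$, let all $f\in\mathcal F$ send $m$ to the same element. This is $m$ itself for a loop, the image of $m$ under the bijection for an unmarked link with $\mathcal G\ne\emptyset$, and any element of profile $\pi'$ otherwise.

All asserted equalities now hold. By conditions 1 and 2 and induction on $w\in W$, we have $w(m)=k$ iff $(w,k)$ belongs to the profile in the star of $m$. Further local or joining equalities may hold, but these occur only positively in $\varphi$. So condition 4 makes the structure a model.

Finally, guess $K$, the stars, and which multiplicities are infinite. An equation of condition 3 that involves $\omega$ is checked directly. The remaining conditions on multiplicities form an integer linear program of exponential size, and the other conditions can be checked in exponential time. Integer programming is in NP, so the whole procedure is in NEXP. ∎

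Neither assumption of Theorem 2 can be relaxed in the obvious way. The group programs of Section 3.2 use only unary functions and have span three. The tiling programs use binary functions and never repeat an intensional constant within an atom.

## 6 Comparison with Other Approaches

### 6.1 Combination of Theories

Nelson and Oppen [1979] combine decision procedures for quantifier-free formulas over stably infinite theories with disjoint signatures. The empty theories of two unary functions $f$ and $g$ meet these conditions. Yet decidability of stable model existence does not pass to their union, even for tight formulas whose atoms do not mix the signatures.

**Theorem 3.** *Consider variable-free formulas built from equality, object constants (intensional or not), and non-intensional unary functions. With one function, the existence of a stable model is decidable. With two it is undecidable, even for tight formulas with at most one occurrence of a unary function in each atom.*

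*Proof.* With one function, $\mathrm{SM}[F;\mathbf c]$ is a first-order sentence about one unary function and some constants. Satisfiability of such sentences is decidable [Rabin, 1969].

For two functions, take a monoid with generators $f,g$, finitely many relations $u_i=v_i$, and an undecidable word problem [Matiyasevich, 1967]. Use an intensional constant $d$, and an intensional constant $c_w$ for each suffix $w$ of a word $u_i$ or $v_i$. Let $F$ consist of
$$c_\varepsilon=d,\qquad c_{hw}=h(c_w),\qquad d=a\leftarrow\bigwedge_ic_{u_i}=c_{v_i},$$
where $hw$ ranges over the nonempty suffixes, with $h\in\{f,g\}$. Every edge of the t-dependency graph of [Bartholomew and Lee, 2013] goes from $d$ to some $c_w$. So the graph is acyclic, that is, $F$ is tight.

The facts say that $c_w=w(d)$, and each value of $d$ extends uniquely to a solution of them. As in Example 1, a model of $F$ is stable iff $d=a$ and $u_i(x)=v_i(x)$ holds for all $i$ and $x$. After adding a constraint that requires $u(a)\ne v(a)$, a stable model exists iff $u\ne v$ in the monoid. Naming the subterms of the constraint by non-intensional constants leaves at most one unary function in each atom. ∎

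The formulas in this proof have span at most one. Thus Theorem 1(a) fails if heads may have intensional constants on both sides.

### 6.2 Decidable Fragments and Other Dichotomies

Plain programs have span zero. Clingcon and ASP(LC) programs, as described by Bartholomew and Lee [2013], have no intensional object constants. In neither case can the stability check evaluate an uninterpreted function at a new argument, which is what happens in Example 1.

The form of Theorem 1 follows Alviano and Faber [2013], who show that any single non-convex generalized atom raises the complexity of propositional programs under the FLP semantics. Their boundary lies within the polynomial hierarchy.

The undecidable problems used in Section 3 are classical. The decidable halves do not follow from the classification of prefix classes. With equality and one universal quantifier, two unary functions or one binary function already give an undecidable class [Börger *et al.*, 1997]. Two-variable logic with counting [Pratt-Hartmann, 2005] can express unary functions and their inverses, whereas our instances have any number of variables and, in Section 4, functions of any arity.

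The closest equational result is the decidability of shallow theories, whose variables occur at depth at most one [Comon *et al.*, 1994]. It is also well known that replacing $f$ with $\rho\circ f$ for a retraction $\rho$ preserves identities between flat terms; see [Barto *et al.*, 2018]. Lemma 6 chooses $\rho$ so that it also preserves deep comparisons with names and equalities $g(f(\mathbf x))=y$. These equalities include the projection laws of a pairing function.

## 7 Conclusion

Variable-free ASPMT programs can express universal statements about uninterpreted functions. For the programs studied here, and for classes of equalities closed under simplification, stable model existence is decidable exactly when the span is at most two. For unary functions, the restriction is needed only on equalities that repeat an intensional constant.

The procedure for Theorem 1(a) comes with no complexity bound, and we know only the lower bound of Theorem 2. The corresponding boundary in the presence of arithmetic also remains to be found.
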